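# Dynamic MRI Reconstruction from One Shared Mask: Low-Rank Plus Sparse Recovery below the Sparsity of a Single Frame

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic MRI is often undersampled with the same mask in every frame, so temporal low rank alone cannot supply the missing frequencies. We ask how many samples per frame are then needed. Let the low-rank component be an unknown mixture of $r$ spatial modes with $k$ nonzero coefficients each, and let the sparse component have $s$ nonzeros per frame. A frame then has about $rk+s$ nonzeros. We show that the usual nuclear-norm and $\ell_1$ penalties need order $rk$ samples per frame, whatever the mask. For random masks, we give polynomial-time methods that need $\widetilde O(r+k\sqrt r+s)$ samples, with exact recovery for orthogonal modes and approximate recovery for general modes. For Gaussian sensing, we prove a matching lower bound against low-degree polynomials. A periodic Cartesian mask avoids this barrier. For random modes and corruptions, it gives exact polynomial-time recovery of both components from $\widetilde O(k+s+r^4)$ samples per frame. For large $k$, each frame therefore needs about as many samples as a single mode, which is optimal.

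## 1 Introduction

Accelerated MRI compensates for missing $k$-space data with structural models. Sparsity serves this purpose for a single image [3]. For an image series, the low-rank plus sparse (L+S) model also exploits redundancy in time [2]. The spatial factors of the low-rank part can be further constrained by sparsity [4] or by untrained networks [5].

The usual case for L+S assumes that the mask changes over time, so that a frequency missed in one frame is seen in another. Sun et al. [1] recently combined L+S with two deep image priors. They report good reconstructions with one random mask shared by all frames, and their analysis concerns convergence of the solver. This leaves a basic question open. If no frame sees anything that the others miss, how much can temporal structure reduce the number of samples?

Earlier theory gives partial answers. Joint sparse recovery exploits rank, but needs at least as many samples as the joint support has elements [6, 7, 8]. With uncorrelated pixels, fewer samples identify the support, though not the signal [9]. A matrix with $N$ well-spread nonzeros can be recovered from a two-sided sketch of side about $\sqrt N$ [10], but an unknown temporal mixture makes the covariance dense. Low-rank plus compressed sparse recovery leaves the low-rank part in the measurement domain [12].

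The closest work is that of Sharan et al. [11]. For sparse binary sketches with $O((r+k)\log n)$ rows, they show that the sparsest factorization of the sketch is the correct one. Their theorem does not provide an efficient way to find it and does not cover Fourier sampling.

To our knowledge, the results below are the first polynomial-time guarantees for reconstruction from a shared Fourier mask with fewer samples than any frame has nonzeros. The notation $\widetilde O$ hides logarithms and the incoherence and conditioning parameters of Section 3. Our contributions are as follows.

- **Optimal L+S Recovery with a Comb Mask.** A periodic set of Cartesian lines gives exact recovery from $\widetilde O(k+s+r^4)$ samples per frame (Theorem 3.3). The standard penalties need order $rk$ (Proposition 2.2).

- **A Square-Root Law for Random Masks.** If the projector onto the span of the frames has $N$ nonzeros, with $O(\sqrt N)$ per row, then $\widetilde O(\mathrm{rank}+\sqrt N)$ samples suffice (Theorem 3.7). A semidefinite program attains $\widetilde O(r+k\sqrt r+s)$ for approximate recovery with arbitrary supports (Theorem 3.8).

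- **A Matching Barrier.** With Gaussian sensing, $r+k+1$ samples determine the low-rank component, but low-degree polynomials cannot even detect it well below $k\sqrt r$ samples (Theorem 4.1).

## 2 Preliminaries

### 2.1 Shared-mask acquisition & low-rank plus sparse modeling

Let $X\in\mathbb C^{n\times T}$ be the Casorati matrix of $T$ frames with $n=HW$ pixels, written in an orthonormal sparsifying basis. We observe
$$
Y=AX,\qquad X=L+S,\qquad L=B\Phi,\qquad A\in\mathbb C^{m\times n},\quad m\le n .
$$
The columns $b_1,\dots,b_r$ of $B$ are the *spatial modes*. The rows of $\Phi\in\mathbb C^{r\times T}$ are their time courses. Both are unknown.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ for entrywise norms, and $\Pi_{\mathcal A}$ for a nearest-point map onto $\mathcal A$ in Frobenius norm. We set $\ell=\log(nT)$. The letters $C,c$ denote absolute constants, and $C_0$ is a sufficiently large one. Running times treat spectral decompositions and convex programs of polynomial size as solved exactly.

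### 2.2 What the data determine & what standard penalties find

A spatial prior with $k$ parameters, such as an untrained network, has to be paid for only once, however many modes there are.

**Proposition 2.1.** *Let $\mathcal K\subset\mathbb R^n$ be a finite union of ranges of locally Lipschitz maps on $\mathbb R^k$. Suppose that $\mathcal V=\operatorname{col}(L)$ has dimension $r$ and is spanned by points of $\mathcal K$. If $A$ is Gaussian and $m\ge r+k+1$, then almost surely*
$$\{x\in\mathcal K: Ax\in\operatorname{col}(AL)\}=\mathcal K\cap\mathcal V .$$
*In particular, $AL$ determines $L$.*

Standard reconstructions are far from this count. Let $\mathcal N$ be the family of norms generated from the nuclear norm, the entrywise $\ell_1$ norm and the sum of row norms by positive scaling, addition and infimal convolution. It contains the L+S penalty with the identity transform.

**Proposition 2.2.** *Let the modes have uniformly random disjoint supports of size $k$ and independent uniform entries $\pm k^{-1/2}$. Let $\Phi$ consist of $r$ rows of the unitary DFT matrix, and let $S=0$. Fix any $A$ and any $f\in\mathcal N$. If $\widehat X$ minimizes $f(X')$ subject to $AX'=Y$, or minimizes $\frac12\|Y-AX'\|_F^2+f(X')$, then*
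$$\mathbb E\|\widehat X-X\|_F\ge\Big(1-\sqrt{m/(rk)}\Big)\|X\|_F .$$

This adapts an argument of Oymak et al. [13]. It also applies to global minimizers of the objective in [1], with the identity transform, whenever the two networks can represent arbitrary sequences.

## 3 Proposed reconstruction from a shared mask

### 3.1 Comb masks & the unmixing algorithm

Here the sparsifying basis is the pixel basis. Let $R$ divide $H$, and let $q\le R$. The *comb mask* acquires the phase-encoding lines whose index modulo $R$ lies in $\{0,\dots,q-1\}$. It takes $m=qM$ samples per frame, where $M=n/R$.

The pixels split into $M$ *buckets*, each consisting of $R$ pixels spaced $H/R$ apart. Let $(u,a)$ denote the $a$th pixel of bucket $u$. After removal of a known phase, an inverse DFT of the lines with residue $l$ gives
$$
Y_l(u,t)=\sum_{a=0}^{R-1}e^{-2\pi i la/R}\,X\big((u,a),t\big).
$$
Thus $Y_l=B_l\Phi+S_l$, where $B_l$ and $S_l$ are the folded versions of $B$ and $S$.

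When $k\ll M\ll rk$, the folded frames are dense, but each folded mode is still sparse. We can therefore undo the temporal mixture before removing any aliasing. We then use Prony's method, which recovers a vector with at most $q/2$ nonzeros from $q$ consecutive DFT coefficients.

**Algorithm 1 (comb mask).**

1. If a sparse component is present, split $Y_l=L_l+S_l$ by minimizing $\|L'\|_*+\max(M,T)^{-1/2}\|S'\|_1$, separately for the real and imaginary parts. Otherwise set $L_l=Y_l$.
2. Choose a basis $Q$ of $\operatorname{col}(L_0)$ with $Q^*Q=MI$ and rows $\chi_u^*$. Define
$$\mathcal T(G)=\frac1M\sum_u(\chi_u^*G\chi_u)\chi_u\chi_u^*-G-(\operatorname{tr}G)I .$$
3. Repeat the following $Cr^5$ times. Draw $G\in\mathbb C^{r\times r}$ with independent standard complex Gaussian entries. Let $z_0$ be a top left singular vector of $\mathcal T(G)$. Minimize $\|Qz\|_1$ subject to $z_0^*z=1$, and record $Qz$.
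4. Keep the $r$ sparsest pairwise nonproportional recorded vectors $v_1,\dots,v_r$. Solve $L_0y_j=v_j$.
5. In each bucket, apply Prony's method to $(L_ly_j)_{l<q}$ to obtain $\widehat b_j$, and to $(S_l)_{l<q}$ to obtain $\widehat S$.
6. Return $\widehat L=[\widehat b_1\cdots\widehat b_r][v_1\cdots v_r]^+L_0$ and $\widehat S$.

Factorizing before recovering is the strategy of [11]. Folding and Prony decoding come from multicoset sampling and sparse Fourier transforms [6, 14], and Step 1 is principal component pursuit [15]. Steps 2–4 use ideas from fourth-moment source separation [16, 17] and dictionary learning [18, 19].

### 3.2 Random masks & the sparse projector algorithm

Random undersampling destroys the sparsity of the aliased modes, so a different method is needed. Let $A$ have independent rows $a^*/\sqrt m$ with $\mathbb E\,aa^*=I$, in one of two models.

- **(F)** We have $a^*=F_\omega/\sqrt{\pi(\omega)}$. Here $F$ is the unitary map from the sparsifying basis to $k$-space, and $\omega$ is drawn from a positive density $\pi$. Let $K$ bound all $|a_i|$.
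- **(G)** We have $a\sim N(0,I_n)$ and real data. Set $K^2=C\log n$.

In (F), uniform sampling with pixel sparsity gives $K=1$. Variable-density sampling with two-dimensional Haar wavelets gives $K^2=O(\log n)$ [20].

Let $P$ be the orthogonal projector onto $\operatorname{col}(X)$, and let $\bar r$ be its rank. This projector is unaffected by invertible temporal mixing, and for $r$ orthogonal $k$-sparse modes it has only $rk^2$ nonzeros. We recover it directly.

Let $\mathcal S$ be the set of $n\times n$ matrices with at most $N$ nonzeros, and at most $w$ in each row and column. Computing $\Pi_{\mathcal S}$ is a minimum-cost flow problem. For a parameter $\nu$, let
$$\mathcal D=\{U\in\mathbb C^{n\times\bar r}:\ \|U\|\le2,\ \ \|a^*U\|^2\le2\nu\text{ for every possible row }a^*\}.$$
The second constraint is omitted in (G).

**Algorithm 2 (random mask).** Let $A_0$ consist of half the rows, with data $Y_0$. Split the other rows into $O(\log^2n)$ batches $A_b$ of size $b$. Rescale so that $\mathbb EA_0^*A_0=\mathbb EA_b^*A_b=I$.

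1. Let $Q$ be an orthonormal basis of $\operatorname{col}(Y_0)$. The matrix $V=XY_0^+Q$ is unknown, but every $A_bV$ can be computed. Set $U=0$.
2. Repeat (a)–(c) for $C\log n$ rounds. Each occurrence of $\widetilde V=U+A_b^*(A_bV-A_bU)$ uses a new batch.
   - (a) With a new batch, form $U^*U+(A_bV)^*A_bV-(A_bU)^*A_bU$. Clip its eigenvalues to $[\frac12,2]$, and call the inverse $\widetilde\Gamma$.
   - (b) Let $\overline P$ be the entrywise median of $C\log n$ independent copies of $\widetilde V_1\widetilde\Gamma\widetilde V_2^*$, treating real and imaginary parts separately. Set $Z=\Pi_{\mathcal S}(\overline P)$.
   - (c) Set $U=\Pi_{\mathcal D}(Z\widetilde V)$.
3. Put $\Psi=A_0^*(I-QQ^*)A_0$ and iterate
$$Z\leftarrow\Pi_{\mathcal S}\big(2Z-Z^2-\Psi Z-Z\Psi\big).$$
4. Return $\widehat X=ZA_0^*Q\,(Q^*A_0ZA_0^*Q)^{-1}Q^*Y_0$.

Medians of resampled back-projections appear in [21]. Step 3 combines iterative hard thresholding [22] with the map $2Z-Z^2$ used to purify density matrices [23].

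### 3.3 Theoretical recovery analysis

All proofs are in Appendix A. We begin with the comb mask.

**Assumption 3.1.** The entries of $B$ are independent. Each is standard complex Gaussian with probability $k/n$ and zero otherwise. The matrix $\Phi$ is fixed and has rank $r$. Independently of $B$, the matrix $S$ is obtained from an arbitrary fixed matrix by keeping each entry independently with probability $s/n$. The mask satisfies
$$q=2\lceil10\ell\rceil,\qquad C_0(k+s+r^4)\le M\le rk .$$
If $s>0$, we also assume that the projector onto the real span of the rows of $\operatorname{Re}\Phi$ and $\operatorname{Im}\Phi$ has diagonal entries at most $\mu r/T$, and that $\min(M,T)\ge C_0\mu r^2\ell^4$.

**Lemma 3.2.** *Under Assumption 3.1, with probability at least $0.95$, Steps 2–4 of Algorithm 1 applied to $B_0\Phi$ find the columns of $B_0$, up to order and scale.*

**Theorem 3.3.** *Under Assumption 3.1, Algorithm 1 returns $L$ and $S$ exactly with probability at least $0.9$. It runs in polynomial time and uses $m=O(M\ell)$ samples per frame.*

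**Remark 3.4.** There is no condition on the magnitudes in $S$ or on the condition number of $\Phi$. The bound $M\le rk$ only excludes the easy case, in which Prony's method recovers each frame by itself. When $k$ dominates the other terms, $M\asymp k$ gives $m=O(k\ell)$. Order $k$ samples are necessary even if $\Phi$, $S$ and all supports are known, since each mode has about $k$ free coefficients.

For random masks, the sequence may be deterministic.

**Assumption 3.5.** We have $P\in\mathcal S$. In (F), $\|Pa\|^2\le\nu$ for every possible row. In (G), $\nu=3\bar r$. Moreover,
$$m\ge C_0\big(\nu+K^2w+K^2\sqrt N\big)\log^4n .$$

**Lemma 3.6.** *Under Assumption 3.5, the following hold with probability $1-O(n^{-10})$.*

*(i) Every principal submatrix of $\Psi-(I-P)$ of size at most $4w$ has norm at most $1/16$.*

*(ii) Step 2 of Algorithm 2 ends with $\|Z-P\|_F\le1/8$.*

**Theorem 3.7.** *Under Assumption 3.5, with probability $1-O(n^{-10})$, the $t$th iterate of Step 3 satisfies $\|Z-P\|_F\le2^{-t}$ for every $t$. For every $\varepsilon\in(0,1)$, we have $\|\widehat X-X\|_F\le\varepsilon\|X\|_F$ after $O(\log(n/\varepsilon))$ iterations. The number of samples does not depend on $\varepsilon$.*

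**Corollary 3.7.1.** *Let the modes be orthonormal and $k$-sparse, with each coordinate in at most $\sqrt r$ of their supports, and let $\Phi$ have rank $r$. In (F), assume $|a^*b_j|^2\le\mu$ for all $a$ and $j$. In (G), put $\mu=3$. Let $S$ be supported on $s$ unknown rows where $L$ vanishes, and let the row spaces of $L$ and $S$ intersect trivially. Then Theorem 3.7 applies once*
$$m\ge C\big(\mu r+K^2(k\sqrt r+s)\big)\log^4n .$$

If the rows of $B$ carry independent random signs, Hoeffding's inequality gives $\mu=O(K^2\log n)$ with high probability.

For approximate recovery, neither orthogonality nor any condition on the supports is needed. Let $\mathcal C$ be the convex set of sums $L'+S'$ such that, for some $Z$ and $\Gamma$,
$$
\begin{bmatrix}Z&L'\\L'^*&\Gamma\end{bmatrix}\succeq0,\quad \operatorname{tr}Z\le r,\quad\|Z\|_1\le rk,\quad\operatorname{tr}\Gamma\le\rho^2,\quad\sum_t\|S'e_t\|_1^2\le s\rho^2 .
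$$
This lifting comes from sparse PCA and sparse factorization [24, 25].

**Theorem 3.8.** *Suppose that $\|b_j\|\le1$, $\|b_j\|_1\le\sqrt k$, $\|\Phi\|_F\le\rho$ and $\sum_t\|Se_t\|_1^2\le s\rho^2$. Let $\gamma\ge1$ satisfy $\|X^*X\|_F\le\gamma\|X\|_F^2/\sqrt r$. In (F), assume $\|a^*X\|^2\le\mu\|X\|_F^2$ for all $a$. In (G), put $\mu=3$. If $m\ge\mu r$, then $\widehat X=\Pi_{\mathcal C}(A^*Y)$ satisfies*
$$
\mathbb E\|\widehat X-X\|_F^2\le C\rho\|X\|_F\sqrt{\frac{\mu r+K^2(\gamma k\sqrt r+s)\log n}{m}} .
$$

Here $\gamma=O(1)$ if the stable rank of $X$ is at least a constant multiple of $r$. The bound controls the relative error when $\rho\asymp\|X\|_F$, that is, when the components do not nearly cancel.

## 4 A computational barrier for incoherent sensing

The term $r$ is unavoidable for general $\Phi$. If $m\le r$, any two mode matrices whose images under $A$ have full row rank produce the same data for suitable time courses. For the term $k\sqrt r$ we use the low-degree framework [26].

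Let $B$ be a random real $n\times r$ matrix with orthonormal columns, whose law is invariant under row permutations. Assume that it has at most $2rk$ nonzero rows, each of norm at most $\Lambda/\sqrt k$. Let $O$ be an independent Haar orthogonal $r\times r$ matrix, and let $A$ have independent $N(0,1)$ entries. Under $\mathbb P$, set $Y=ABO$. Under $\mathbb Q$, let $Y$ be standard Gaussian and independent of $A$.

**Theorem 4.1.** *Let $r\ge2$, $n\ge4r^2k^2$ and $r,D\le m$. Suppose that*
$$\varepsilon:=C_0\Lambda^2\frac{m\sqrt D}{k\sqrt r}\le\frac12 .$$
*Then every polynomial $f(A,Y)$ of degree at most $D$ satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le2\varepsilon\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

**Remark 4.2.** Reconstruction is at least as hard as this test. If $\widehat X$ estimates $BO$ with relative error $1/2$, its mean squared prediction error on a held-out row is at most $r/4$. Under $\mathbb Q$, that error is at least $r$.

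**Remark 4.3.** The three rates occur for essentially the same signals. Take $s=0$, large $r$, $k\gg r^4$, and polynomially large $n\gg(rk)^2$. The modes of Assumption 3.1 then have disjoint supports with high probability. After conditioning and normalization, their real analogue satisfies the hypotheses above with $\Lambda^2=O(\log n)$. Frame-by-frame recovery needs about $rk$ samples, the low-degree threshold for Gaussian sensing is $k\sqrt r$ up to logarithms, and the comb needs $\widetilde O(k)$.

## 5 Conclusion

Temporal structure can reduce the sampling requirement by a polynomial factor even when every frame uses the same mask. Standard penalties miss this gain. Random masks allow an efficient saving of $\sqrt r$, and a comb mask allows the full factor $r$ when the modes are large. Coherent aliasing, which compressed sensing usually avoids, helps here because it keeps the modes sparse enough to unmix. Appendix B states the limitations.

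## References

[1] Y. Sun, S. Gautam, C. Huang, N. Seiberlich, I. Alkhouri, S. Ravishankar. Dynamic MRI reconstruction via dual deep priors and low-rank plus sparse modeling. arXiv:2605.18709, 2026.

[2] R. Otazo, E. Candès, D. Sodickson. Low-rank plus sparse matrix decomposition for accelerated dynamic MRI with separation of background and dynamic components. *Magn. Reson. Med.*, 2015.

[3] M. Lustig, D. Donoho, J. Pauly. Sparse MRI. *Magn. Reson. Med.*, 2007.

[4] B. Zhao, J. Haldar, A. Christodoulou, Z.-P. Liang. Image reconstruction from highly undersampled (k,t)-space data with joint partial separability and sparsity constraints. *IEEE Trans. Med. Imaging*, 2012.

[5] J. Hamilton et al. A low-rank deep image prior reconstruction for free-breathing ungated spiral functional CMR at 0.55 T and 1.5 T. *MAGMA*, 2023.

[6] P. Feng, Y. Bresler. Spectrum-blind minimum-rate sampling and reconstruction of multiband signals. *ICASSP*, 1996.

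[7] M. Davies, Y. Eldar. Rank awareness in joint sparse recovery. *IEEE Trans. Inf. Theory*, 2012.

[8] K. Lee, Y. Bresler, M. Junge. Subspace methods for joint sparse recovery. *IEEE Trans. Inf. Theory*, 2012.

[9] P. Pal, P. Vaidyanathan. Pushing the limits of sparse support recovery using correlation information. *IEEE Trans. Signal Process.*, 2015.

[10] G. Dasarathy, P. Shah, B. Bhaskar, R. Nowak. Sketching sparse matrices, covariances, and graphs via tensor products. *IEEE Trans. Inf. Theory*, 2015.

[11] V. Sharan, K. S. Tai, P. Bailis, G. Valiant. Compressed factorization. *ICML*, 2019.

[12] M. Mardani, G. Mateos, G. Giannakis. Recovery of low-rank plus compressed sparse matrices with application to unveiling traffic anomalies. *IEEE Trans. Inf. Theory*, 2013.

[13] S. Oymak, A. Jalali, M. Fazel, Y. Eldar, B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inf. Theory*, 2015.

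[14] B. Ghazi et al. Sample-optimal average-case sparse Fourier transform in two dimensions. *Allerton*, 2013.

[15] E. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? *J. ACM*, 2011.

[16] J.-F. Cardoso. Source separation using higher order moments. *ICASSP*, 1989.

[17] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.

[18] D. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.

[19] J. Sun, Q. Qu, J. Wright. Complete dictionary recovery over the sphere I, II. *IEEE Trans. Inf. Theory*, 2017.

[20] F. Krahmer, R. Ward. Stable and robust sampling strategies for compressive imaging. *IEEE Trans. Image Process.*, 2014.

[21] V. Nakos, Z. Song, Z. Wang. (Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless. *FOCS*, 2019.

[22] T. Blumensath, M. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 2009.

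[23] A. Niklasson. Expansion algorithm for the density matrix. *Phys. Rev. B*, 2002.

[24] A. d'Aspremont, L. El Ghaoui, M. Jordan, G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. *SIAM Rev.*, 2007.

[25] F. Bach, J. Mairal, J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.

[26] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636, 2019.

[27] S. Brugiapaglia, S. Dirksen, H. Jung, H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Appl. Comput. Harmon. Anal.*, 2021.

[28] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

# Appendix

## A Theoretical recovery analysis

### A.1 Proofs of Propositions 2.1 and 2.2

*Proof of Proposition 2.1.* Condition on $A|_{\mathcal V}$, which is almost surely injective. Let $x^\perp$ be the component of $x$ orthogonal to $\mathcal V$. Then $Ax\in A\mathcal V$ is equivalent to $A'x^\perp=0$, where $A'$ is a Gaussian map into $\mathbb R^{m-r}$.

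Consider the image of a parameter cube, intersected with $\{\|x^\perp\|\ge\eta\}$. It is covered by $O(\varepsilon^{-k})$ balls of radius $\varepsilon$ with centers in this set. If $\|A'\|\le t$ and the set contains a solution, then some center satisfies $\|A'x^\perp\|\le t\varepsilon$. This has probability $O(\varepsilon^{m-r-k})$, which tends to zero. A countable union over cubes, $\eta$ and $t$ proves the identity. The data therefore determine $\mathcal V$, and injectivity determines $L$. ∎

*Proof of Proposition 2.2.* The matrix $X_0=A^+Y$ fits the data, so $f(\widehat X)\le f(X_0)$. Put $\tau=\sqrt{n/k}\,\|X_0\|_F$. We claim that $f(X_0)f^*(X)\le\tau$, where $f^*$ is the dual norm.

For the three basic norms, $f^*(X)$ equals $1$, $(kT)^{-1/2}$ and $k^{-1/2}$. The corresponding ratios $f(X_0)/\|X_0\|_F$ are at most $\sqrt r$, $\sqrt{nT}$ and $\sqrt n$. Since $r\le n/k$, the claim holds for these norms.

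The claim is invariant under scaling. It passes to sums because $(f+g)^*\le(1/f^*+1/g^*)^{-1}$. It passes to infimal convolutions because they are at most $\min(f,g)$ and have dual norm $\max(f^*,g^*)$.

Hence $|\langle\widehat X,X\rangle|\le\tau$. Since $\|X\|_F^2=r$, this gives $\|\widehat X-X\|_F\ge(r-\tau)/\sqrt r$. Finally, $\mathbb EXX^*=(r/n)I$ implies $\mathbb E\|X_0\|_F^2\le rm/n$, so $\mathbb E\tau\le r\sqrt{m/(rk)}$. ∎

### A.2 Proof of Lemma 3.2

Put $\theta=k/M\in[1/r,1/C_0]$ and $\Xi=B_0/\sqrt\theta$, with rows $\xi_u^*$. The entries of $\Xi$ are independent copies of $g\sqrt{J/\theta}$, where $g$ is standard complex Gaussian and $J\sim\mathrm{Bin}(R,k/n)$ has mean $\theta$. They are circularly symmetric, with variance one and fourth moment $2+\kappa$, where
$$\kappa=2(1-k/n)/\theta\in[1/\theta,\,2/\theta].$$
The counts in one row sum to a binomial variable with mean $\theta r\ge1$, whose fourth moment is at most $15(\theta r)^4$. Conditioning on these counts and using Minkowski's inequality gives
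$$\mathbb E\|\xi_u\|^8\le360r^4.\tag{1}$$
Fix a small absolute constant $\delta$. We choose $C_0$ large in terms of $\delta$.

**Approximate directions.** Let $\Sigma=\Xi^*\Xi/M$. The algorithm is equivariant under unitary changes of the basis $Q$, so we may take $Q=\Xi\Sigma^{-1/2}$. Independence and circular symmetry give
$$\mathbb E(\xi^*G\xi)\xi\xi^*=G+(\operatorname{tr}G)I+\kappa\operatorname{diag}(G).$$
As a linear map of $G$, this has Hilbert–Schmidt norm at most $2r+\kappa\sqrt r$.

By (1) and Chebyshev's inequality, with probability $0.99$ the empirical version of this map is within $Cr^2/\sqrt M$ of it, and $\|\Sigma-I\|\le Cr/\sqrt M$. Replacing $\xi_u$ by $\chi_u=\Sigma^{-1/2}\xi_u$ transforms each of the four tensor indices. It therefore changes the empirical map by at most $C\|\Sigma-I\|$ times its norm. Since $M\ge C_0r^4$ and $\kappa\ge1$,
$$\mathcal T(G)/\kappa=\operatorname{diag}(G)+\mathcal E(G),\qquad\|\mathcal E\|_{HS}\le\delta,\qquad\|\Sigma-I\|\le\delta .$$

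Fix $j$, put $t^2=4\log(4r)$, and let $G'$ be $G$ with its $(j,j)$ entry set to zero. By a union bound and Markov's inequality, with probability at least $1/2$,
$$\max_{i\ne j}|G_{ii}|\le t/2\qquad\text{and}\qquad\|\mathcal E(G')\|_F\le2\delta .$$
Independently, $|G_{jj}|\ge t$ with probability $(4r)^{-4}$.

On both events, $\operatorname{diag}(G)$ has top singular vector $e_j$ with gap at least $|G_{jj}|/2$, and $\|\mathcal E(G)\|\le2\delta|G_{jj}|$. By Wedin's theorem, $z_0$ is within $C\delta$ of $e_j$, up to phase. With probability $0.99$, every $j$ has such a trial among the $Cr^5$ trials.

**Exact rounding.** Let $I_j$ be the support of column $j$. Since $k\ge M/r\ge C_0r^3$, Chernoff's bound shows that with probability $0.99$,
$$|I_j|\le1.1k,\qquad|I_i\cup I_j|\ge1.7k\qquad\text{for all }i\ne j.\tag{2}$$
In particular, $\|\Xi e_j\|_1\le2M\sqrt\theta$ by Cauchy–Schwarz.

For $h$ with $h_j=0$, define
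$$F_j(h)=\frac1M\Big(\sum_{u\notin I_j}|\xi_u^*h|-\sum_{u\in I_j}|\xi_u^*h|\Big).$$
For unit $h$ we have $\mathbb E|\xi^*h|^4\le2+\kappa\le4/\theta$, so Hölder's inequality gives $\mathbb E|\xi^*h|\ge\sqrt\theta/2$. The set $I_j$ is independent of the other columns, so $\mathbb EF_j(h)\ge\sqrt\theta/4$.

The modulus $|\zeta|$ is a constant times the average of $|\operatorname{Re}(e^{i\varphi}\zeta)|$ over $\varphi$. Symmetrization and the contraction principle therefore give
$$\mathbb E\sup_{\|h\|=1}|F_j(h)-\mathbb EF_j(h)|\le C\sqrt{r/M}.$$
The sum of these bounds over $j$ is at most $C\sqrt{\theta/C_0}$. By Markov's inequality, with probability $0.99$ we have $F_j(h)\ge\sqrt\theta\|h\|/8$ for all $j$ and $h$.

In a successful trial for $j$, Step 3 is equivalent to minimizing $\|\Xi z\|_1$ subject to $d^*z=1$. Here $d=\Sigma^{1/2}z_0$ is within $C\delta$ of $e_j$, up to phase. Let $\alpha e_j$ be the feasible multiple of $e_j$. Any other feasible point has the form $(\alpha+\beta)e_j+h$, with $h_j=0$, $h\ne0$ and $|\beta|\le C\delta\|h\|$. Its objective exceeds that of $\alpha e_j$ by at least
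$$MF_j(h)-|\beta|\,\|\Xi e_j\|_1\ge M\sqrt\theta\,(1/8-C\delta)\|h\|>0 .$$
Thus a multiple of every column is recorded.

**Selection.** Let $z$ have support $J$ with $|J|\ge2$. Consider the rows of $\Xi$ that are nonzero on $J$ and annihilate $z$. We claim that almost surely, for every such $z$, their restrictions to $J$ are linearly independent.

Otherwise, one of these rows lies in the span of some others, whose common kernel contains a vector with no zero coordinate. Condition on the zero pattern and on those other rows, and fix such a vector. The remaining row annihilates it with probability zero. There are finitely many choices of index sets, so the claim follows.

Hence fewer than $r$ rows cancel. By (2), $\Xi z$ has at least $1.7k-r>1.1k$ nonzeros. Step 4 therefore selects exactly the columns. ∎

### A.3 Proof of Theorem 3.3

We use the following form of [15, Theorem 1.1]. Let a real $M\times T$ matrix have singular vector matrices $U,V$ satisfying
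$$\max_i\|U^Te_i\|^2\le\frac\lambda M,\qquad\max_t\|V^Te_t\|^2\le\frac\lambda T,\qquad\|UV^T\|_{\max}^2\le\frac\lambda{MT},$$
where $\lambda\le c\min(M,T)/\log^2\max(M,T)$. Add the restriction of any fixed matrix to a uniformly random set of at most $cMT$ entries. Then the program in Step 1 recovers both terms with probability at least $1-C\max(M,T)^{-10}$.

Suppose $s>0$. By circular symmetry, every $B_l$ has the law of $B_0$. With probability $0.99$, the following two bounds hold for all $l<q$.

- The matrix $[\operatorname{Re}B_l,\operatorname{Im}B_l]/\sqrt\theta$ has Gram matrix at least $(M/4)I$. This follows from (1) and Chebyshev's inequality, since $M\ge C_0r^2\ell^4$.
- Its rows have squared norm at most $Cr\ell^2$. Indeed, every row count is at most $C\theta r\ell$, and every Gaussian factor has squared modulus at most $C\ell$.

The real and imaginary parts of $B_l\Phi$ therefore have column-space leverage at most $Cr\ell^2/M$. Their row-space leverage is at most $\mu r/T$. By Cauchy–Schwarz we may take $\lambda=C\mu r^2\ell^2$, which Assumption 3.1 permits.

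Each bucket–frame pair contains a retained entry of $S$ independently, with a common probability at most $s/M\le1/C_0$. We may draw its contents, conditional on being occupied, before deciding whether it is occupied. Condition on these contents, on $B$, and on the number of occupied pairs. The cited theorem then applies to all $2q$ real problems. Thus Step 1 is exact with probability at least $0.97$.

A binomial variable with mean at most one is at least $t$ with probability at most $1/t!$. There are at most $2nT$ bucket–mode and bucket–frame pairs. Hence, with probability $0.99$, every mode and every column of $S$ has at most $q/2$ nonzeros in each bucket.

By Lemma 3.2, after reordering, $v_j=\alpha_jB_0e_j$ with $\alpha_j\ne0$. Since $B_0$ has full column rank, $\Phi y_j=\alpha_je_j$, so $L_ly_j=\alpha_jB_le_j$ for every $l$. Prony's method returns $\alpha_jb_j$ and $S$. The factors $\alpha_j$ cancel in Step 6. ∎

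### A.4 Proof of Lemma 3.6

**Part (i).** Let $\mathcal V=\operatorname{col}(X)$. We first show that, with the stated probability,
$$\big|\,\|A_0(x+v)\|^2-\|x+v\|^2\big|\le1/16\tag{3}$$
for all $4w$-sparse $x$ with $\|x\|\le1$ and all $v\in\mathcal V$ with $\|v\|\le2$.

In (G), this follows from the Gaussian subspace embedding bound and a union bound over at most $n^{4w}$ subspaces of dimension at most $4w+\bar r$.

In (F), we use [27, Theorem 1.1]. Let $\phi_1,\dots,\phi_m\in\mathbb C^d$ be i.i.d. with coordinates bounded by one, and let $\mathcal F\subset\{f:\|f\|_1^2\le\sigma\}$. For a small constant $\delta$ and $m\ge C\delta^{-2}\sigma\log(ed)\log^2(\sigma/\delta)$, with probability at least $1-2e^{-\delta^2m/\sigma}$,
$$\sup_{f\in\mathcal F}\Big|\frac1m\sum_p|\phi_p^*f|^2-\mathbb E|\phi^*f|^2\Big|\le C\delta\Big(1+\sup_{f\in\mathcal F}\mathbb E|\phi^*f|^2\Big).$$

A random rotation and a union bound give an orthonormal basis $V_0$ of $\mathcal V$ such that
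$$\|V_0^*a\|_{\max}\le\beta:=C\sqrt{\nu\log n/\bar r}$$
for all $n$ possible rows. Take $\phi=(a/K,\,V_0^*a/\beta)$ and $f=(Kx,\,\beta V_0^*v)$. Then $\phi^*f=a^*(x+v)$ and $\|f\|_1^2\le C(K^2w+\nu\log n)$. This proves (3).

Now observe that
$$x^*\Psi x=\min_{v\in\mathcal V}\|A_0(x+v)\|^2,\qquad x^*(I-P)x=\min_{v\in\mathcal V}\|x+v\|^2 .$$
For a unit $4w$-sparse $x$, both minimizers have norm at most $2$. For the first, this follows from $\|A_0v\|\le\|A_0x\|$ and (3). Hence (3) gives (i).

**Part (ii).** Condition on (3). Since $A_0V=Q$, the matrix $V$ is a basis of $\mathcal V$ and $\frac12I\preceq V^*V\preceq2I$. Thus $V\in\mathcal D$, and $P=V\Gamma V^*$ with $\Gamma=(V^*V)^{-1}$.

We record a standard inequality. If $Z=\Pi_{\mathcal S}(P+E)$ and $\Omega=\operatorname{supp}Z\cup\operatorname{supp}P$, expanding $\|Z-P-E\|_F^2\le\|E\|_F^2$ gives
$$\|Z-P\|_F\le2\|E_\Omega\|_F.\tag{4}$$
The set $\Omega$ has at most $2N$ elements, and at most $2w$ in each row and column.

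Consider one round, conditional on the past. Put $D=V-U$ and $e=\|D\|_F$, so that $\|D\|\le4$. Each back-projection equals $V+E$, where $E=(A_b^*A_b-I)D$ has mean zero. Independence of the rows gives, for fixed $F_1$ and $F_2$,
$$\mathbb E\|F_1EF_2\|_F^2\le b^{-1}\,\mathbb E\big[\|F_1a\|^2\|a^*DF_2\|^2\big].$$
In (F) we bound one of the two factors pointwise. In (G) the expectation is at most $3\|F_1\|_F^2\|DF_2\|_F^2$. In both cases,
$$\mathbb E\|e_i^*EF_2\|^2\le K^2\|DF_2\|_F^2/b,\tag{5}$$
$$\mathbb E\|PE\|_F^2\le\nu e^2/b,\qquad\mathbb E\|U'^*E\|_F^2\le4\nu e^2/b\quad(U'\in\mathcal D),\tag{6}$$
$$\mathbb E\|F_1E\|_F^2\le16\nu\|F_1\|_F^2/b.\tag{7}$$

*Step (a).* The matrix formed differs from $V^*V$ by $V^*E+E^*U$. Clipping is nonexpansive, and inversion is Lipschitz on the clipped set. By (6),
$$\mathbb E\|\widetilde\Gamma-\Gamma\|_F^2\le C\nu e^2/b .$$

*Step (b).* Given $\widetilde\Gamma$, each copy has mean $V\widetilde\Gamma V^*$. Its error is the sum of the uncorrelated terms $E_1\widetilde\Gamma V^*$, $V\widetilde\Gamma E_2^*$ and $E_1\widetilde\Gamma E_2^*$. By (5), used twice for the last term, entry $(i,j)$ has variance at most
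$$\sigma_{ij}^2=\frac{K^2}b\Big(\|D\widetilde\Gamma V^*e_i\|^2+\|D\widetilde\Gamma V^*e_j\|^2\Big)+\frac{K^4}{b^2}\|D\widetilde\Gamma D^*\|_F^2 .$$
By the inequalities of Chebyshev and Hoeffding, every median is within $3\sigma_{ij}$ of that mean on an event $\mathcal G$ of probability at least $1-n^{-12}$. For every possible $\Omega$,
$$\sum_{(i,j)\in\Omega}\sigma_{ij}^2\le C\Big(\frac{K^2w}b+\frac{K^4N}{b^2}\Big)e^2 .$$
The denominator $b^2$ is the source of the square-root law. Combining these bounds with (4) gives
$$\mathbb E\big[\|Z-P\|_F^2\mathbf 1_{\mathcal G}\big]\le C\eta e^2,\qquad\eta=\frac{\nu+K^2w}b+\frac{K^4N}{b^2}.\tag{8}$$

*Step (c).* We have
$$Z\widetilde V-V=(Z-P)V+(Z-P)E+PE .$$
Projection onto the convex set $\mathcal D$ does not increase the distance to $V$, and $e^2\le16n$ always. By (6)–(8), the new error $e_+$ satisfies
$$\mathbb Ee_+^2\le C\eta e^2+16n^{-11}.$$
Assumption 3.5 makes $C\eta\le1/2$. After $C\log n$ rounds, $\mathbb Ee^2=O(n^{-11})$. Applying (8) and Markov's inequality in the last round proves (ii). ∎

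### A.5 Proofs of Theorem 3.7 and Corollary 3.7.1

Write $Z=P+\Delta$ and $E=\Psi-(I-P)$. Since $\Psi P=P\Psi=0$, direct expansion gives
$$2Z-Z^2-\Psi Z-Z\Psi=P-\Delta^2-E\Delta-\Delta E .$$
Both $\Delta$ and the set $\Omega$ in (4) have at most $2w$ entries in each row and column. Applying Lemma 3.6(i) column by column gives $\|(E\Delta)_\Omega\|_F\le\|\Delta\|_F/16$. Applying it row by row gives the same bound for $\Delta E$.

If $\|\Delta\|_F\le1/8$, then by (4) the next error is at most
$$2\big(\|\Delta\|_F+\tfrac18\big)\|\Delta\|_F\le\tfrac12\|\Delta\|_F .$$
Lemma 3.6(ii) starts the induction.

For the output, let $V_0$ be an orthonormal basis of $\mathcal V$ and put $G=Q^*A_0V_0$. By (3), $GG^*$ has eigenvalues in $[\frac12,2]$. At $Z=P$, Step 4 returns
$$V_0G^*(GG^*)^{-1}GV_0^*X=X .$$
We have $\|A_0\|\le n$, always in (F) and with the stated probability in (G). Hence $\|\widehat X-X\|_F\le n^C\|\Delta\|_F\|X\|_F$ once $\|\Delta\|_F\le n^{-C}$. This proves the theorem.

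In the corollary, the condition on row spaces gives $\operatorname{col}(X)=\operatorname{col}(L)\oplus\operatorname{col}(S)$. The sum is orthogonal, so $P=BB^*+P_S$, where $P_S$ is supported on an $s\times s$ block. We may take $N=rk^2+s^2$, $w=\lceil k\sqrt r\rceil+s$ and $\nu\le\mu r+K^2s$. ∎

### A.6 Proof of Theorem 3.8

The choices $Z=BB^*$ and $\Gamma=\Phi^*\Phi$ show that $X\in\mathcal C$. Put $y_p=a_p^*X$ and $E=m^{-1}\sum_p\epsilon_pa_py_p$, with independent random signs $\epsilon_p$. The projection inequality, the symmetry of $\mathcal C$ and symmetrization give
$$\mathbb E\|\widehat X-X\|_F^2\le\mathbb E\operatorname{Re}\langle A^*Y-X,\widehat X-X\rangle\le4\,\mathbb E\sup_{X'\in\mathcal C}|\langle E,X'\rangle| .$$
Factoring the positive semidefinite block matrix and using Cauchy–Schwarz gives
$$|\langle E,L'+S'\rangle|\le\rho\langle Z,EE^*\rangle^{1/2}+\rho\sqrt s\Big(\sum_t\|Ee_t\|_{\max}^2\Big)^{1/2}.\tag{9}$$

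Let $\kappa=\max_{p,i}|a_{pi}|$. In both models, $\mathbb E\kappa^4\le K^4$. Conditional on the rows, the maximal inequality for Rademacher sums gives
$$\mathbb E_\epsilon\sum_t\|Ee_t\|_{\max}^2\le\frac{C\kappa^2\log n}{m^2}\sum_p\|y_p\|^2 .$$
The last term of (9) thus has expectation at most $C\rho K\|X\|_F\sqrt{s\log n/m}$.

For the first term, write $EE^*=W_0+W_1$, where
$$W_0=\frac1{m^2}\sum_p\|y_p\|^2a_pa_p^*,\qquad W_1=\frac1{m^2}\sum_{p\ne p'}\epsilon_p\epsilon_{p'}(y_py_{p'}^*)\,a_pa_{p'}^* .$$
In both models, $\|\mathbb EW_0\|\le\mu\|X\|_F^2/m$ and $\mathbb E\|y_p\|^4\le\mu\|X\|_F^4$. Symmetrization, the same maximal inequality and $m\ge\mu r$ give
$$\mathbb E\|W_0-\mathbb EW_0\|_{\max}\le\frac{CK^2\sqrt{m\mu\log n}}{m^2}\|X\|_F^2\le\frac{CK^2\sqrt{\log n}}{m\sqrt r}\|X\|_F^2 .$$

Given the rows, each entry of $W_1$ is a Rademacher chaos of degree two. By hypercontractivity, its $L^u$ norm is at most $Cu$ times its $L^2$ norm. Take $u\asymp\log n$ and use $\mathbb E|y_py_{p'}^*|^2=\|X^*X\|_F^2$ to obtain
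$$\mathbb E\|W_1\|_{\max}\le\frac{C\log n}{m^2}\,\mathbb E\Big[\kappa^2\Big(\sum_{p\ne p'}|y_py_{p'}^*|^2\Big)^{1/2}\Big]\le\frac{CK^2\gamma\log n}{m\sqrt r}\|X\|_F^2 .$$

Every feasible $Z$ satisfies
$$\langle Z,EE^*\rangle\le r\|\mathbb EW_0\|+rk\,\|W_0-\mathbb EW_0+W_1\|_{\max}.$$
Substituting into (9) and applying Jensen's inequality completes the proof. ∎

### A.7 Proof of Theorem 4.1

Put $V=BO$, and let $V'=B'O'$ be an independent copy. Expand $f$ in the orthonormal Hermite basis of $\mathbb Q$.

The substitution $Y=AV$ maps the Hermite space of degree $d$ in $Y$ into the Hermite space of degree $d$ in $A$. It acts there as $\operatorname{Sym}^d(I_m\otimes V)$. Hence only basis elements with equal degrees in $A$ and $Y$ can have nonzero mean under $\mathbb P$. The sum of their squared means in bidegree $(d,d)$ is
$$c_d=\mathbb E\operatorname{tr}\operatorname{Sym}^d(I_m\otimes V^TV').$$
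By Cauchy–Schwarz, it suffices to prove $\sum_{d=1}^Dc_d\le4\varepsilon^2$. We have $c_1=0$ because $\mathbb EO=0$.

For any square matrix $E$ and a standard complex Gaussian vector $g$, both $\sum_dt^d\operatorname{tr}\operatorname{Sym}^d(E)$ and $\mathbb Ee^{tg^*Eg}$ equal $\det(I-tE)^{-1}$ for small $t$. Therefore, with $G$ an $m\times r$ standard complex Gaussian matrix,
$$c_d=\frac1{d!}\,\mathbb E\big[\operatorname{tr}(G^*G\,O^TB^TB'O')\big]^d .$$
We use three moment bounds.

1. Concentration on the two components of the orthogonal group [28] gives $\mathbb E|\operatorname{tr}(FO')|^d\le(C\sqrt{d/r}\,\|F\|_F)^d$ for fixed $F$. The mean is zero on each component since $r\ge2$.
2. The Gaussian operator norm bound gives $\mathbb E\|G\|^{2d}\le(Cm)^d$ for $r,d\le m$.
3. Let $J$ count the rows that are nonzero in both $B$ and $B'$. Then $\|B^TB'\|_F\le J\Lambda^2/k$. By permutation invariance, the $j$th factorial moment of $J$ is at most $(4r^2k^2/n)^j\le1$. Hence $\mathbb EJ^d$ is at most the $d$th Bell number, which is at most $d^d$.

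Apply the first bound with $F=G^*GO^TB^TB'$, then the other two, and use $d!\ge(d/e)^d$. This gives
$$c_d\le\Big(\frac{C\Lambda^2m\sqrt d}{k\sqrt r}\Big)^d\le\varepsilon^d .$$
Thus $\sum_{d=1}^Dc_d\le2\varepsilon^2$. ∎

## B Limitations

Theorem 4.1 concerns low-degree polynomials, Gaussian sensing and $n\ge4r^2k^2$. It is evidence of hardness for general algorithms, not a proof, and we have not established it for random Fourier masks.

Theorem 3.3 assumes random pixel-sparse modes and noiseless data. Its term $r^4$ is not optimized, and Prony's method can be sensitive to noise. Exact recovery with random masks requires a sparse projector, and for general nonorthogonal modes we obtain only Theorem 3.8.

The acquisition models are single-coil. Model (F) samples individual frequencies, so for random Cartesian lines it must be applied separately at each readout position. The results describe scaling in $r$, $k$ and $s$. We have not tested the algorithms on cardiac data, and we do not show that training deep image priors attains these rates.
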